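\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\He}{He}

\title{The limits of symmetrization for importance samplers of small-noise stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leach, Lin and Morzfeld use one antithetic pair to lower the relative weight variance of the linear map and dynamic linear map samplers from $O(\ep)$ to $O(\ep^2)$. We determine how much further symmetrization can go, for smooth problems with unique optimal paths and, in discrete time, a moment bound on the weights. For the continuous-time dynamic linear map in dimension at least two, no algorithm that sees only $\ep^{-o(1)}$ weights has order above two on all such problems, even if it is adaptive or biased. With $\ep^{-c}$ pairs, for any $c>0$, a problem-independent symmetrization attains every order. On a prescribed finite family of problems, order $\alpha\in(2k,2k+2]$ takes, in the worst case, asymptotically $(2(\alpha-2k)\log(1/\ep))^n/n!$ pairs. Here $n=3k$ for both samplers at a fixed time step, and $n=k$ for the dynamic linear map in continuous time. Cost is measured in weight evaluations.
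\end{abstract}

\section{Introduction}

Let $X_t\in\R^D$ solve the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=f(X_t)\,dt+\sqrt\ep\,dB_t,\qquad X_0=x_0,\quad 0\le t\le1,
\end{equation}
and let an observation at time $1$ have likelihood $e^{-g(X_1)/\ep}$. An importance sampler for the conditioned path turns gaussian noise $\xi$ into a path and a weight $W(\xi)$. Its quality is measured by the relative variance $Q$ of the weight. We say that it has \emph{order} $\alpha$ if $Q=O(\ep^\alpha)$ as $\ep\to0$.

Leach, Lin and Morzfeld \cite{LLM} study two samplers of order one, the linear map (LM) and the dynamic linear map (DLM). The continuous-time version of DLM is the sampler of Vanden-Eijnden and Weare \cite{VW}; see also \cite{Sp}. Building on \cite{GLM}, they show by formal expansions and experiments that using $\xi$ together with $-\xi$ raises the order to two. This step requires nothing but a second weight evaluation. Can three, four or more evaluations raise the order again? We show that no fixed number of coupled samples does so in general, and we find how fast the number has to grow.

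Symmetrization is a form of antithetic sampling \cite{HM}. Randomized rules that are exact on polynomials were developed by Haber \cite{Ha}, Siegel and O'Brien \cite{SO} and, for gaussian integrals with unequal coefficients, Genz and Monahan \cite{GM}. Cubature on Wiener space \cite{LV} is a deterministic relative. Couplings with constant sum are the subject of complete mixability \cite{WW}. Recent work examines the optimality of zero-sum gaussian noise in cross-validation \cite{CLP}, and the effect of shared noise on linear and quadratic observables \cite{Fa}. To our knowledge, two is the highest order obtained in the literature by symmetrizing LM or DLM, and no bound on the attainable order has been given.

\paragraph{Paper organization.} Section~\ref{s:results} states the results, and Section~\ref{s:background} justifies the small-noise expansion. We construct couplings in Section~\ref{s:balance} and the examples for the lower bounds in Section~\ref{s:examples}. The two theorems are proved in Sections~\ref{s:pairs} and~\ref{s:barrier}. Section~\ref{s:end} lists open questions.

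\section{Problem statement and summary of results}\label{s:results}

A \emph{problem} is a triple $(f,g,x_0)$, independent of $\ep$, with $f$ and $g$ smooth. We write $w(\xi)=W(\xi)/W(0)$.

In \emph{discrete time} we fix $N$ and $\dt=1/N$. The target density on $\R^{ND}$ is proportional to $e^{-F/\ep}$, where
\[
F(x)=\frac1{2\dt}\sum_{i=0}^{N-1}|x_{i+1}-x_i-\dt f(x_i)|^2+g(x_N).
\]
Let $\varphi$ minimize $F$, with Hessian $H$. LM proposes $X=\varphi+\sqrt\ep H^{-1/2}\xi$, where $\xi\sim\mathcal N(0,I_{ND})$. DLM recomputes this gaussian approximation from each state it reaches, and uses it to draw the next state only. Both have the form $X=h(\sqrt\ep\,\xi)$, and $W$ is the ratio of target and proposal densities. We call the problem \emph{regular} if $\varphi$ is unique and nondegenerate and $\limsup_{\ep\to0}\E w^{2+\eta}<\infty$ for some $\eta>0$. For DLM we also require that the optimal paths restarted near $\varphi$ be unique, nondegenerate and smooth in the starting point.

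In \emph{continuous time} we consider DLM, and the noise is the Brownian path $\xi=B$. We call the problem \emph{regular} if
\begin{equation}\label{hj}
\partial_tG+f\cdot\nabla G-\tfrac12|\nabla G|^2=0,\qquad G(1,\cdot)=g,
\end{equation}
has a smooth solution on $[0,1]\times\R^D$, and if, with $b=f-\nabla G$, the functions $\nabla b$ and $\Delta G$ are bounded together with all their $x$-derivatives. This is a precise form of the standing assumption of \cite{LLM}. The proposal is $dX_t=b(t,X_t)\,dt+\sqrt\ep\,dB_t$. Girsanov's theorem and It\^o's formula for $G(t,X_t)$ give
\begin{equation}\label{weight}
W=\exp\Big(-\frac{G(0,x_0)}\ep-\frac12\int_0^1\Delta G(t,X_t)\,dt\Big).
\end{equation}
This expression makes sense for every continuous noise path.

A \emph{symmetrization with $K$ pairs} is any coupling $\pi$ of $K$ copies $\xi^{(1)},\dots,\xi^{(K)}$ of $\xi$. The symmetrized sampler picks one of the $2K$ paths driven by $\pm\xi^{(i)}$, with probability proportional to its weight, and returns it with the weight
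\[
\widehat W=\frac1{2K}\sum_{i=1}^K\big(W(\xi^{(i)})+W(-\xi^{(i)})\big).
\]
Weighted expectations are unchanged by this procedure. The method of \cite{LLM} is the case $K=1$. We allow $K$ and $\pi$ to depend on $\ep$, and set
\begin{equation}\label{Q}
Q=\frac{\E(\widehat W-\E W)^2}{(\E W)^2}.
\end{equation}

\begin{theorem}\label{t:pairs}
Let $k\ge1$ be an integer, $2k<\alpha\le2k+2$ and $0<\delta<1$. Put $n=3k$ for LM or DLM in discrete time, and $n=k$ for DLM in continuous time. Define
\[
K_*(\ep)=\frac{\big(2(\alpha-2k)\log(1/\ep)\big)^n}{n!}.
\]
\begin{enumerate}
\item[(a)] For every finite family of regular problems in $\R^D$, there are symmetrizations $\pi_\ep$ with $\lceil(1+\delta)K_*\rceil$ pairs that have order $\alpha$ on each member. In discrete time, one choice of $\pi_\ep$ serves all regular problems with the given $N$ and $D$.
\item[(b)] There is a finite family of regular problems such that any $\pi_\ep$ of order $\alpha$ on each member has at least $(1-\delta)K_*$ pairs for all small $\ep$. In continuous time one can take $D=2$. In discrete time $N$ is arbitrary and $D$ is large in terms of $k$ and $\delta$; for every $D\ge1$, the discrete-time bound holds with $n!$ replaced by $(2n-1)!!$.
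\end{enumerate}
\end{theorem}

With $\Lambda=\log(1/\ep)$, the first few thresholds are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
Scaling of $Q$ & Pairs, discrete time & Pairs, continuous-time DLM\\\hline
$O(\ep^2)$ & $1$ & $1$\\
$O(\ep^3)$ & $\frac43\Lambda^3$ & $2\Lambda$\\
$O(\ep^4)$ & $\frac{32}3\Lambda^3$ & $4\Lambda$\\
$O(\ep^6)$ & $\frac{256}{45}\Lambda^6$ & $8\Lambda^2$
\end{tabular}
\end{center}

In continuous time, serving all problems at once is much harder, even for a far larger class of methods. A \emph{black-box rule} knows $\ep$ and $D$ but not the problem. It evaluates $W$ at $K(\ep)\ge1$ continuous noise paths and outputs a number $\widehat W$. Each path, and the output, may be any measurable function of the earlier answers and of independent randomness. We define $Q$ by (\ref{Q}). Problem-independent symmetrizations are black-box rules, as are quadrature rules with signed coefficients and their adaptive or biased variants.

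\begin{theorem}\label{t:barrier}
Consider DLM in continuous time.
\begin{enumerate}
\item[(a)] Let $D\ge2$. For every black-box rule with $\liminf_{\ep\to0}\log K(\ep)/\log(1/\ep)=0$, there is a regular problem on which
\[
\limsup_{\ep\to0}\ep^{-\alpha}Q=\infty\qquad\text{for all }\alpha>2.
\]
If $K(\ep)$ is bounded, the problem can be chosen so that $\limsup_{\ep\to0}\ep^{-2}Q>0$.
\item[(b)] For every $D$ there are symmetrizations $\pi_K$ with $K=1,2,\dots$ pairs, independent of $\ep$ and of the problem, with the following property. For every regular problem and every $\beta>0$, there is a constant $C$ such that
\[
Q\le C(\ep^2K^{-\beta}+\ep^\beta)\qquad\text{for all }K\ge1,\ 0<\ep\le1.
\]
\end{enumerate}
\end{theorem}

Thus, for $D\ge2$ and any budget of at least two evaluations, the best order attainable on all regular problems is either two or infinite. It is infinite exactly when the budget is eventually at least $\ep^{-c}$ for some $c>0$.

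\paragraph{Notes.}
\begin{enumerate}
\item We count weight evaluations, each of which costs a full run of the sampler. We do not bound the cost of drawing from the couplings.
\item The lower bounds do not apply to methods that change the proposal using further derivatives of $f$ and $g$. Theorem~\ref{t:pairs}(b), unlike Theorem~\ref{t:barrier}(a), concerns equal coefficients only.
\item We do not impose the condition $g\ge0$ of \cite{LLM}. Section~\ref{s:nonlinear} shows that, for symmetrizations, the lower bounds hold under that condition too.
\end{enumerate}

\section{Background}\label{s:background}

The noise space is $\R^{ND}$, or the space of continuous paths starting at $0$ with the supremum norm. A \emph{polynomial} on it is a finite sum of bounded multilinear forms evaluated at $(\xi,\dots,\xi)$. A polynomial of degree $d$ lies in the sum of the Wiener chaoses of order at most $d$. By hypercontractivity \cite{NP}, its $L^q$ norm is at most $C(d,q)$ times its $L^2$ norm, and the same holds for Hilbert-valued chaos. We need the expansions of \cite{GLM,LLM} with remainders.

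\begin{lemma}\label{l:exp}
For a regular problem and every $J$,
\[
w=1+\sum_{j=1}^{J-1}\ep^{j/2}P_j+O_{L^2}(\ep^{J/2}).
\]
The Taylor coefficient $P_j$ is a polynomial with the parity of $j$. Its degree is at most $3j$ in discrete time. In continuous time its degree is at most $j$, and it is a finite sum of integrals
\begin{equation}\label{iter}
\int_{0<t_1<\dots<t_q<1}\ \prod_{i=1}^qa_i(t_i)M_i(B_{t_i})\,dt_1\cdots dt_q .
\end{equation}
Here the $a_i$ are smooth, the $M_i$ are monomials whose degrees add up to $j$, and $q\le q_j$ for a number $q_j$ that depends only on $j$.
\end{lemma}

\begin{proof}
Write $s=\sqrt\ep$. In discrete time, $\log w=-s^{-2}A(s\xi)+L(s\xi)$, where
\[
A(y)=F(h(y))-F(\varphi)-\tfrac12|y|^2,\qquad L(y)=\log\frac{\det\nabla h(y)}{\det\nabla h(0)}.
\]
We claim that $A(y)=O(|y|^3)$. This is clear for LM. For DLM, let $G_i(x)$ be the least remaining action from state $x$ at step $i$. Then $F(x)-F(\varphi)$ is the sum over $i$ of
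\[
\tfrac1{2\dt}|x_{i+1}-x_i-\dt f(x_i)|^2+G_{i+1}(x_{i+1})-G_i(x_i).
\]
As a function of $x_{i+1}$, this term has minimum zero at the DLM mean. By the Schur complement formula, its Hessian there is $\ep$ times the inverse of the DLM covariance. It therefore equals $|y_i|^2/2+O(|y_i|^3)$, which proves the claim.

The coefficient of $s^j$ in $\log w$ thus has the parity of $j$ and degree at most $j+2\le3j$. For $|\xi|\le\ep^{-1/6}$ and $0\le s\le\sqrt\ep$, the function $\log w$ is bounded and $|\partial_s^Jw|\le C(1+|\xi|)^{3J}$. Taylor's theorem gives the expansion on this set. Off this set, $w$ and the $P_j$ have $L^2$ norms smaller than any power of $\ep$, by H\"older's inequality.

In continuous time, differentiate $X_t=x_0+\int_0^tb(u,X_u)\,du+sB_t$ in $s$. Gronwall's inequality gives $\|\partial_s^jX\|_\infty\le C_j\|B\|_\infty^j$ for $j\ge1$. Hence $|\partial_s^Jw|\le C_J\|B\|_\infty^J$, and the expansion follows. Now consider finite sums of processes $a(t)M(B_t)I_t$, where $a$ is smooth, $M$ is a monomial, and $I_t$ is $1$ or an integral like (\ref{iter}) with upper limit $t$. This class is closed under time integration. It is closed under products, since a product of simplices splits into simplices. At $s=0$, each $\partial_s^jX$ solves a linear integral equation with smooth deterministic coefficients, forced by $B$ or by integrals of products of lower derivatives. By variation of constants it belongs to the class, and it is homogeneous of degree $j$ in $B$. Substitution in (\ref{weight}) gives (\ref{iter}), with a number of integrations bounded in terms of $j$.
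\end{proof}

For a symmetrization $\pi$, define a seminorm by
\[
\|u\|_\pi^2=\Var\Big[\frac1{2K}\sum_i\big(u(\xi^{(i)})+u(-\xi^{(i)})\big)\Big].
\]
It vanishes on constants and on odd functions, and $\|u\|_\pi\le\|u\|_{L^2}$. Consequently, uniformly in $\pi$,
\begin{equation}\label{reduce}
(\E w)\sqrt Q=\Big\|\sum_{i=1}^k\ep^iP_{2i}\Big\|_\pi+O(\ep^{k+1}),\qquad \E w=1+O(\ep).
\end{equation}

\section{Balanced symmetrizations}\label{s:balance}

By (\ref{reduce}), we would like the averages of certain even polynomials to be constant. Exact constancy is too much to ask. If $z_1,\dots,z_K$ are coupled standard normals, then $K^{-1}\sum z_i^2\ge2$ whenever $z_1^2\ge2K$. We will therefore truncate the polynomials and balance the truncations exactly.

Let $\Phi=(\Phi_1,\dots,\Phi_m)$ be centered, orthonormal, even polynomials of degree at most $d$. Let $\mu$ be the law of $Y=\Phi(\xi)$, and let $\mu_{\le R}$ be its restriction to $\{|y|\le R\}$. In this section $C$ denotes constants that depend only on $d$.

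A coupling $Y_1,\dots,Y_K$ \emph{balances} a Borel map $\tau:\R^m\to\R^m$ if $\sum_i\tau(Y_i)$ is almost surely constant. A coupling of copies of $\mu$ lifts to a symmetrization $\pi$: draw $\xi^{(i)}$ from the law of $\xi$ given $\Phi(\xi)=Y_i$. If the coupling balances $\tau$, then
\begin{equation}\label{resid}
\|v\cdot\Phi\|_\pi^2\le\E\big(v\cdot(Y-\tau(Y))\big)^2\qquad(v\in\R^m).
\end{equation}
In our constructions it is enough to get the \emph{average} of the $K$ marginals right, because we can then permute the entries at random.

\subsection{Blocks with a prescribed sum}

\begin{lemma}\label{l:block}
There are an integer $r\le Cm^4$ and a radius $R_0\le Cm^{5/2}$ with the following property. For each $u\in[-1,1]^m$ there is a random $r$-tuple with sum $u$ whose entries have laws bounded by $2\mu_{\le R_0}$. Its law is measurable in $u$.
\end{lemma}

We call such a tuple a \emph{block}. The proof uses the Malliavin--Stein method \cite{NP}.

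\begin{proof}
Let $Z=l^{-1/2}\sum_{a=1}^l\Phi(\xi_a)$ with independent $\xi_a$, and let $\gamma$ denote the standard normal law on $\R^m$, or its density. We first show that
\begin{equation}\label{tv}
d_{\rm TV}(Z,\gamma)\le Cm^2/\sqrt l .
\end{equation}
Let $\mathrm D$ be the Malliavin derivative and $\mathrm L$ the Ornstein--Uhlenbeck generator. Set $\mathcal D_i=\langle-\mathrm{DL}^{-1}Z_i,\mathrm D\,\cdot\,\rangle$, so that $\E\mathcal D_i\Psi=\E Z_i\Psi$. The entry $A_{ij}=\mathcal D_iZ_j$ is an average of $l$ independent variables with mean $\delta_{ij}$. Likewise, $\mathcal D_iA_{jk}$ is $l^{-3/2}$ times a sum of $l$ variables. All these summands have $L^2$ norm at most $C$, by hypercontractivity. In the Frobenius norm,
\[
\E|A-I|^2+\E|\mathcal D_iA|^2\le Cm^2/l .
\]
Let $\chi\in[0,1]$ be a smooth function of $|A-I|$, equal to $1$ below $1/4$ and to $0$ above $1/2$. Put $M=\chi A^{-1}$. Then $\|M-\chi I\|_{\rm op}\le2|A-I|$ and $\|\mathcal D_iM\|_{\rm op}\le C|\mathcal D_iA|$.

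For a smooth, compactly supported $\theta:\R^m\to[0,1]$, let $\psi=-\int_0^\infty\nabla T_t\theta\,dt$, where $T_t$ is the Ornstein--Uhlenbeck semigroup. Then $\operatorname{div}\psi-z\cdot\psi=\theta-\gamma(\theta)$, and Mehler's formula gives $|\psi|\le\int_0^\infty(e^{2t}-1)^{-1/2}dt=\pi/2$. Apply the identity for $\mathcal D_i$ to $\Psi=\sum_kM_{ki}\psi_k(Z)$ and sum over $i$. The result is
\[
\E\big[\chi\,(\theta(Z)-\gamma(\theta))\big]
=\E\Big[\psi(Z)\cdot\Big((M-\chi I)Z-\sum_i(\mathcal D_iM)e_i\Big)\Big].
\]
The right side is at most $Cm^2/\sqrt l$ in absolute value. Since $\E(1-\chi)\le Cm^2/l$, this proves (\ref{tv}).

Choose $l\le Cm^4$ so that $l\ge100m$ and the distance in (\ref{tv}) is at most $1/20$. Let $R_0^2=20lm$. The event $\mathcal E$ that all $|\Phi(\xi_a)|\le R_0$ has probability at least $19/20$. Let $p$ be the density of the absolutely continuous part of $\Pr(Z\in\cdot\,,\mathcal E)$. Then $\int(\gamma-p)_+\le1/10$. For $v=u/\sqrt l$ we have $|v|\le1/10$, so
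\[
\int\min\{p(z),p(v-z)\}\,dz\ge\int\min\{\gamma(z),\gamma(v-z)\}\,dz-\tfrac15\ge\tfrac12 .
\]
Draw $z$ with density proportional to the integrand on the left. Both $z$ and $v-z$ have densities at most $2p$. Now draw two $l$-tuples from the law of $(\Phi(\xi_a))_a$ given $\mathcal E$, conditioned on $Z=z$ and on $Z=v-z$ respectively. Together they form a block with $r=2l$.
\end{proof}

\subsection{Balancing a bounded map}

\begin{lemma}\label{l:bal}
Let $\mu'\ge\frac12\mu_{\le R_0}$ be a probability measure. Suppose that $\tau(y)=y$ for $|y|\le R_0$, and that $|\tau|\le R$ holds $\mu'$-almost everywhere, with $R\ge1$. There is a constant $C_0=C_0(d)$ such that, if $K\ge C_0m^6R$, some coupling of $K$ copies of $\mu'$ balances $\tau$.
\end{lemma}

\begin{proof}
We stratify most of the entries, and use blocks to cancel the remaining error. Put $L=\lceil2(m+2)R\rceil$ and $K_0=4Lmr$, and choose $C_0$ so that $K>4K_0$. Let $\mu_0$ be the law of a random entry of a block with sum $Ue_j$, where $U\in[-1,1]$ and $j\in\{1,\dots,m\}$ are independent and uniform. Since $\mu_0\le4\mu'$, we can write
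\begin{equation}\label{split}
K\mu'=K_0\mu_0+M\mu_1,\qquad M=K-K_0,
\end{equation}
with a probability measure $\mu_1$.

\emph{Stratification.} We use the cube method \cite{DT}. Up to a $\mu_1$-null set, partition $\R^m$ into finitely many cells on which $\tau$ varies by at most $R/M$. Under $\mu_1$, let cell $c$ have mass $p_c$ and mean value $\tau_c$. The vector $(Mp_c)$ belongs to the polytope
\[
\lfloor Mp_c\rfloor\le x_c\le\lfloor Mp_c\rfloor+1,\qquad\sum x_c=M,\qquad\sum x_c\tau_c=M\int\tau\,d\mu_1 .
\]
It is therefore the mean of a random vertex. A vertex has at most $m+1$ noninteger coordinates. Round these to adjacent integers by systematic sampling, which preserves their means and their sum. Draw the resulting number of points from $\mu_1$ conditioned on each cell. We obtain $M$ points $y_i$ with average marginal $\mu_1$, and
\[
S=\sum_i\tau(y_i)-M\int\tau\,d\mu_1
\]
satisfies $\E S=0$ and $|S|\le(m+2)R$.

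\emph{Cancellation.} We claim that any centered variable $s$ with $|s|\le1/2$ is a sum $U_1+\dots+U_4$ whose four marginals average to the uniform law on $[-1,1]$. More general results on sums of uniform variables are in \cite{MWW}.

The law of $s$ is a mixture of centered laws on two points $-a,a'$, with $0\le a,a'\le1/2$. Given these points, let $U$ be uniform on $[-(a+a')/2,(a+a')/2]$. Cut this interval at $(a'-a)/2$, and let $U'$ be the reflection of $U$ within its piece. Then $U'$ has the law of $U$, and $U+U'$ has the law of $s$. Take an independent $U''$, uniform on $[-1/2,1/2]$. The variables $U_1=U+U''$ and $U_2=U'-U''$ have a common even density $p\le1$ on $[-1,1]$. Give $U_3$ the density $1-p$ on $[-1,1]$, and set $U_4=-U_3$. Drawing this quadruple conditionally on its sum being $s$ proves the claim.

Apply the claim to $s=-S_j/L$ for each coordinate $j$. For $i=1,\dots,4$, add $L$ blocks with sum $U_ie_j$. In all we add $K_0$ points with average marginal $\mu_0$, and their $\tau$-values add up to $-S$. The total is constant, and (\ref{split}) gives the required marginal.
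\end{proof}

\subsection{Balancing large outliers}

The sharp constant requires us to truncate as little as possible. Let $\mathcal C$ be the closed convex hull of the support of $\mu$. It contains the range of $\Phi$, because $\Phi$ is continuous and $\xi$ has full support. It has $0$ as an interior point, because $\mu$ is centered with covariance $I$. A point $y$ can be cancelled by $K-1$ others only if $-y/(K-1)\in\mathcal C$. For large $K$ this condition is almost sufficient.

\begin{lemma}\label{l:out}
Fix $\Phi$, a compact set $\mathcal K\subset\operatorname{int}\mathcal C$ and $\eta>0$. The following holds for all large $K$. If $\tau(y)=y$ for $|y|\le\eta K$, and if $|\tau(y)|\le|y|$ and $-\tau(y)/K\in\mathcal K$ for all $y$, then some coupling of $K$ copies of $\mu$ balances $\tau$.
\end{lemma}

\begin{proof}
Some compact neighborhood $\mathcal K'$ of $\mathcal K$ lies in the interior of the convex hull of finitely many support points. This remains true when each point is replaced by the $\mu$-barycenter of a small ball around it. Hence there are constants $C_1$ and $R_1\ge R_0$ such that each $v\in\mathcal K'$ is the mean of a probability measure $\nu_v\le C_1\mu_{\le R_1}$, measurable in $v$.

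Put $R=K/(C_0m^6)$, $\mathcal O=\{|\tau|>R\}$, $p=K\mu(\mathcal O)$ and $t=\int\tau\,d\mu$. As $K\to\infty$, we have $p\le Km/R^2\to0$ and $t\to0$, uniformly in $\tau$. If $p=0$, Lemma~\ref{l:bal} applies directly.

Otherwise, draw $y$ from $\mu$ conditioned on $\mathcal O$, and set
\[
L=\lceil2R_1\sqrt K\rceil,\qquad M=K-1-Lr,\qquad v=(Kt-\tau(y))/M.
\]
For large $K$ we have $v\in\mathcal K'$. Draw $M$ independent points from $\nu_v$, conditioned on their sum being within $L$ of $Mv$. By Chebyshev's inequality, this event has probability at least $3/4$. Cancel the difference from $Mv$ with $L$ blocks. We obtain a $K$-tuple whose $\tau$-values add up to $Kt$. Its average marginal $\mu''$ satisfies
\[
0\le p\mu''-\mu|_{\mathcal O}\le2(C_1+1)\,p\,\mu_{\le R_1}.
\]
For large $K$, therefore, $\mu'=(\mu-p\mu'')/(1-p)$ is a probability measure that vanishes on $\mathcal O$ and dominates $\frac12\mu_{\le R_0}$. Also $\int\tau\,d\mu'=t$. Lemma~\ref{l:bal} couples $K$ copies of $\mu'$ so that their $\tau$-values add up to $Kt$. Use the first construction with probability $p$ and the second otherwise.
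\end{proof}

\section{Examples}\label{s:examples}

\subsection{Linear SDE in discrete time}\label{s:linear}

Choose a smooth, compactly supported $g_0$ that is a nonzero multiple of $y^3$ near $0$ and satisfies $|g_0(y)|\le y^2/(20k)$. For a unit vector $v\in\R^D$ and $\lambda\in\{0,\dots,2k\}$, let $g(x)=\lambda g_0(v\cdot x)$ and $x_0=0$. Take $f=0$ for LM, and $f(x)=-x/\dt$ for DLM.

In both cases the optimal path is zero, and $g$ does not contribute to its Hessian. With the second drift, this remains true after a restart from any state. The proposal is therefore the unconditioned chain, and
\[
w=\exp\big(-\lambda g_0(\kappa\sqrt\ep\,v\cdot\zeta)/\ep\big).
\]
Here $\kappa$ is $1$ for LM and $\sqrt{\dt}$ for DLM, and $\zeta\sim\mathcal N(0,I_D)$ is a linear function of $\xi$ that does not depend on $v$ or $\lambda$. These problems are regular, since $w\le\exp((v\cdot\zeta)^2/10)$. For $\lambda=1$, the coefficient $P_1$ is a nonzero multiple of $(v\cdot\zeta)^3$.

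\subsection{A nonlinear SDE in continuous time}\label{s:nonlinear}

Let $V$ be smooth, odd and $1$-periodic, and let $U$ be the odd periodic solution of $U''=-2V$. For $x=(x^1,x^2)\in\R^2$, set $x_0=0$ and
\begin{equation}\label{example}
g(x)=x^2+U(x^1),\qquad f=\tfrac12\nabla g+\big(1+\tfrac12U'(x^1)\big)\big(1,-U'(x^1)\big).
\end{equation}
The superscripts denote components. The second term of $f$ is orthogonal to $\nabla g$, so $G(t,x)=g(x)$ solves (\ref{hj}), and the problem is regular. The first component of $b$ equals $1$. Thus, for every noise path,
\begin{equation}\label{fk}
W=w=\exp\int_0^1V(t+\sqrt\ep B^1_t)\,dt.
\end{equation}
In particular, $\log W$ is \emph{linear} in $V$. Since $V(0)=V(1)=0$, we have $P_1=\int_0^1V'B^1dt=-\int_0^1V\,dB^1$ and $\int_0^1tV''dt=V'(1)$. Lemma~\ref{l:exp} gives
\begin{equation}\label{mean}
\E W=1+\frac\ep2\mathcal J(V)+O(\ep^2),\qquad\mathcal J(V)=V'(1)+\int_0^1V^2dt.
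\end{equation}
For $D>2$, add unobserved coordinates with zero drift.

To obtain a bounded $g$, replace $g$ in both formulas of (\ref{example}) by $\Gamma(g)$, where $\Gamma$ is smooth, compactly supported and equal to the identity on a large interval. The problem remains regular, and (\ref{fk}) still holds when $\|B\|_\infty\le\ep^{-1/2}$. So $w$ changes by an exponentially small amount in $L^2$. For a symmetrization, $\sqrt Q$ then changes by an exponentially small amount, and it is unaffected by adding a constant to $g$. This justifies Note~3.

\section{The number of pairs needed for a given order}\label{s:pairs}

We now prove Theorem~\ref{t:pairs}. The constant comes from the identity $\E\He_n(z)^2=n!$, where $\He_n$ is the monic Hermite polynomial and $z$ is standard normal. Comparison with Gauss quadrature is a classical source of lower bounds for deterministic equal-weight rules, going back to Bernstein; see \cite{Pe}. Here it gives both bounds.

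\begin{proof}[Proof of (a)]
In continuous time, let $\mathcal V$ be spanned by the centered versions of $P_2,P_4,\dots,P_{2k}$ for all members of the family. In discrete time, let it consist of all centered even polynomials of degree at most $2n$. By (\ref{reduce}), we may assume that $\mathcal V\ne\{0\}$. Let $\mathcal V_0\subset\mathcal V$ consist of the elements of degree at most $2n-2$. Choose an orthonormal basis $\Phi$ of $\mathcal V$ that extends one of $\mathcal V_0$, and let $y\mapsto y^0$ be the corresponding coordinate projection. Write $\Phi^{\rm top}$ for the homogeneous part of $\Phi$ of degree $2n$.

Let $e$ be a unit vector in the Cameron--Martin space, which is $\R^{ND}$ in discrete time. Decompose $\xi=ze+\xi^\perp$ into independent parts. Replace $z$ by an independent variable $z'$ distributed according to the $n$-point Gauss--Hermite rule. The moments of $z'$ and $z$ agree up to order $2n-1$, and $\He_n(z')=0$. Hence $\E z'^{2n}=\E z^{2n}-n!$, and
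\[
-n!\,\Phi^{\rm top}(e)=\E\Phi(z'e+\xi^\perp)\in\mathcal C.
\]
Choose $a>0$ with $n!/(1+\delta)<a^{2n}<n!$. Let $\mathcal H_a$ be the closed Cameron--Martin ball of radius $a$, which is compact in the noise space. Since $0\in\operatorname{int}\mathcal C$, the compact set $-\Phi^{\rm top}(\mathcal H_a)$ lies in $\operatorname{int}\mathcal C$. Let $\mathcal K\subset\operatorname{int}\mathcal C$ be its closed $\eta$-neighborhood, for a small $\eta>0$.

Take $K=\lceil(1+\delta)K_*\rceil$ and apply Lemma~\ref{l:out} to
\[
\tau(y)=\begin{cases}y&\text{if }-y/K\in\mathcal K,\\ y^0&\text{if }-y/K\notin\mathcal K\text{ and }|y^0|\le\eta K,\\0&\text{otherwise.}\end{cases}
\]
Let $\pi$ be the resulting symmetrization.

As $K\to\infty$, the map $x\mapsto\Phi(K^{1/(2n)}x)/K$ converges to $\Phi^{\rm top}$ uniformly on bounded sets. So for large $K$, we have $\tau(Y)=Y$ whenever $K^{-1/(2n)}\xi$ lies in a certain fixed open neighborhood of $\mathcal H_a$. By Schilder's theorem, or its finite-dimensional version, the probability of leaving such a neighborhood is at most
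\[
\exp\big(-(a^2/2-o(1))K^{1/n}\big)=O(\ep^{\alpha-2k+c})
\]
for some $c>0$. The last step uses $(1+\delta)a^{2n}>n!$. All moments of $Y$ are finite, so (\ref{resid}) and H\"older's inequality give $\|P_{2k}\|_\pi^2=O(\ep^{\alpha-2k})$.

If $1\le i<k$, the centered version of $P_{2i}$ lies in $\mathcal V_0$. The integrand in (\ref{resid}) then vanishes unless $|Y^0|>\eta K$. Since $|Y^0|\le C(1+\|\xi\|)^{2n-2}$, this event has probability at most $\exp(-cK^{1/(n-1)})$ for large $K$. Hence $\|P_{2i}\|_\pi$ is smaller than every power of $\ep$. Now (\ref{reduce}) gives $Q=O(\ep^\alpha)$.
\end{proof}

\begin{proof}[Proof of (b)]
In continuous time, use Section~\ref{s:nonlinear} with $V(x)=\lambda\sqrt2\sin(2\pi x)$ and $\lambda=0,\dots,2k$. In discrete time, use Section~\ref{s:linear} with the same values of $\lambda$ and with finitely many vectors $v$. Choose these so that the powers $(v\cdot\zeta)^{2n}$ span the homogeneous polynomials of degree $2n$ in $\zeta$, which is possible by polarization.

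In both cases the weights satisfy $w_\lambda=w_1^\lambda$. The $j$th Taylor coefficient $P_j^{(\lambda)}$ is therefore a polynomial in $\lambda$ with leading term $\lambda^jP_1^j/j!$, where $P_1$ refers to $\lambda=1$. Suppose that $\pi=\pi_\ep$ has order $\alpha$ on the family. By (\ref{reduce}),
\[
\Big\|\sum_{i=1}^k\ep^iP^{(\lambda)}_{2i}\Big\|_\pi=O(\ep^{\alpha/2})\qquad(\lambda=0,\dots,2k).
\]
Lagrange interpolation gives the same bound for the coefficient of each power of $\lambda$. The coefficient of $\lambda^{2i}$ is $\ep^iP_1^{2i}/(2i)!+O_{L^2}(\ep^{i+1})$. As $\alpha/2-k\le1$, we conclude that
\begin{equation}\label{powers}
\|P_1^{2i}\|_\pi^2=O(\ep^{\alpha-2k})\qquad(1\le i\le k).
\end{equation}

In continuous time, put $z=P_1$, which is standard normal, and $\rho=1$. In discrete time, put $z=\zeta_1$ and $\rho=(D-1)^{-1}\sum_{j\ge2}\zeta_j^2$. Consider the even polynomial
\[
P=\rho^n\He_n(z/\sqrt\rho)^2\ge0.
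\]
In continuous time it is a combination of $1,z^2,\dots,z^{2k}$, and $\E P=n!$. In discrete time it is homogeneous of degree $2n=6k$ in $\zeta$, and $\E P\to n!$ as $D\to\infty$. In both cases (\ref{powers}) implies $\|P\|_\pi^2=O(\ep^{\alpha-2k})$.

Fix $0<\eta<1$. By Chebyshev's inequality,
\[
\frac1K\sum_iP(\xi^{(i)})\le\E P+\eta
\]
except on an event of probability $O(\ep^{\alpha-2k})$. Let $R^2=2(1-\eta)(\alpha-2k)\log(1/\ep)$. The event that $z\ge R$ and $\rho\le2$ at $\xi^{(1)}$ has the much larger probability $\ep^{(1-\eta)(\alpha-2k)+o(1)}$. On it, $P(\xi^{(1)})\ge(1-o(1))R^{2n}$. For small $\ep$, both inequalities hold at some outcome. Since $P\ge0$,
\[
K\ge(1-o(1))\frac{R^{2n}}{\E P+\eta}.
\]
Letting $\eta\to0$ gives $\liminf K/K_*\ge n!/\E P$. This exceeds $1-\delta$ in continuous time, and in discrete time when $D$ is large. For arbitrary $D$ in discrete time, use $P=z^{2n}$ and $\rho=1$ instead. Then $\E P=(2n-1)!!$.
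\end{proof}

\section{An order barrier in continuous time}\label{s:barrier}

We turn to Theorem~\ref{t:barrier}. In the example (\ref{fk}), each weight reveals one linear functional of $V$, whereas the order-$\ep$ term of $\E W$ contains $\int V^2$. Finitely many linear functionals cannot determine this integral. To handle adaptive rules we use a gaussian prior, a standard device in information-based complexity \cite{TWW}.

\begin{proof}[Proof of (a)]
We first choose a sequence $\ep_i\to0$ and a positive nonincreasing sequence $\sigma_j$ that decays faster than every power of $j$. Write $K_i=K(\ep_i)$. If $K(\ep)$ is bounded along some sequence tending to zero, use that sequence and $\sigma_j=e^{-j}$. Otherwise, choose $\ep_i$ so that $K_i$ is strictly increasing and $K_i+1\le\ep_i^{-1/i^2}$. Set $\sigma_j=j^{-i}$ for $K_{i-1}+1<j\le K_i+1$, with $K_0=-1$. In either case,
\begin{equation}\label{sigma}
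\sigma_{K_i+1}=\ep_i^{o(1)}.
\end{equation}
Let $\theta_j$ be independent standard normals, and define
\[
V(x)=\sum_{j\ge1}\sigma_j\theta_j\sqrt2\sin(2\pi jx).
\]
Almost surely $V$ is smooth, so it defines a regular problem through (\ref{example}).

Fix $\ep=\ep_i$ and $K=K_i$. Condition on the randomness of the rule and on all $\theta_j$ with $j>K+1$. By (\ref{fk}), each evaluation reveals one linear functional of $\theta=(\theta_1,\dots,\theta_{K+1})$. Orthonormalize these functionals as they arrive, supplying a new direction whenever one is redundant. Complete them to an orthonormal basis $v_1,\dots,v_{K+1}$. Each $v_j$ is a function of $v_1\cdot\theta,\dots,v_{j-1}\cdot\theta$. By induction and rotation invariance, the coordinates $v_j\cdot\theta$ are independent standard normals.

The output $\widehat W$ depends only on the first $K$ coordinates. Given these, $\mathcal J(V)$ is a quadratic polynomial in the last one, with leading coefficient
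\[
\sum_{j\le K+1}\sigma_j^2(v_{K+1})_j^2\ge\sigma_{K+1}^2.
\]
The set where a monic quadratic has absolute value at most $1/8$ has length at most $1$. Its standard normal measure is thus below $2/5$. It follows that
\begin{equation}\label{miss}
\Big|\widehat W-1-\frac{\ep_i}2\mathcal J(V)\Big|\ge\frac{\ep_i\sigma_{K_i+1}^2}{16}
\end{equation}
with probability at least $3/5$, taken over both $V$ and the rule.

Let $\mathcal A_i$ be the set of $V$ for which (\ref{miss}) has conditional probability at least $1/2$. Then $\Pr(\mathcal A_i)\ge1/5$, and so $\Pr(\limsup_i\mathcal A_i)\ge1/5$. Fix one smooth $V$ that belongs to infinitely many $\mathcal A_i$. For this $V$, the remainder $O(\ep_i^2)$ in (\ref{mean}) is negligible compared with the right side of (\ref{miss}), by (\ref{sigma}). Hence, for some $c>0$ and infinitely many $i$,
\[
Q(\ep_i)\ge c\,\ep_i^2\sigma_{K_i+1}^4=\ep_i^{2+o(1)}.
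\]
If $K(\ep)$ is bounded, then $\sigma_{K_i+1}$ is bounded below, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of (b)]
For even $j$, put $\ell_j=\lceil K^{1/(20q_j)}\rceil$. Let $\mathcal V_{j,K}$ be spanned by the centered integrals (\ref{iter}) of degree $j$, with $q\le q_j$, in which every $a_i$ is a polynomial of degree less than $\ell_j$. This space does not depend on the problem or on $\ep$. Its dimension is at most $C(j,D)K^{1/20}$.

Fix $J$, and let $\Phi$ be an orthonormal basis of $\mathcal V_{2,K}+\mathcal V_{4,K}+\dots+\mathcal V_{2J,K}$. Then $d=2J$, and $m\le K^{1/10}$ for large $K$. Put $R=K^{1/3}$. For large $K$ we have $R\ge R_0$ and $K\ge C_0m^6R$. Lemma~\ref{l:bal} therefore applies with $\mu'=\mu$ and $\tau(y)=y\mathbf 1_{\{|y|\le R\}}$. By hypercontractivity, for every $s\ge1$,
\[
\E|Y-\tau(Y)|^2\le R^{-2s}\E|Y|^{2s+2}\le C(J,s)\,K^{(s+1)/10-2s/3}.
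\]
Choose $s$ large in terms of $J$. By (\ref{resid}), there is a threshold $K^{(J)}$ such that each $K\ge K^{(J)}$ admits a symmetrization with
\begin{equation}\label{universal}
\|P\|_\pi\le K^{-J}\|P\|_{L^2}\qquad(P\in\mathcal V_{2i,K},\ i\le J).
\end{equation}
We may take the thresholds strictly increasing. Define $\pi_K$ using the largest $J$ with $K^{(J)}\le K$, and use independent pairs if there is none. This value of $J$ tends to infinity with $K$.

Now fix a regular problem and an even $j$. By Jackson's theorem, polynomials of degree less than $\ell$ approximate a smooth function on $[0,1]$ uniformly, with error smaller than every power of $1/\ell$. Apply this to the finitely many functions $a_i$ that occur in $P_j$. The $L^2$ distance from $P_j-\E P_j$ to $\mathcal V_{j,K}$ is then $O(K^{-\beta})$ for every $\beta$. Combining this with (\ref{universal}) and $\|\cdot\|_\pi\le\|\cdot\|_{L^2}$ gives $\|P_j\|_{\pi_K}=O(K^{-\beta})$.

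Finally, use (\ref{reduce}) with $2k+2\ge\beta$. In continuous time its remainder bound holds for all $\ep\le1$, and $w$ is bounded below by a positive constant. The stated inequality follows.
\end{proof}

\section{Concluding discussion}\label{s:end}

In the worst case, the single pair of \cite{LLM} attains the best order available to any bounded number of pairs. For the continuous-time DLM with $D\ge2$, it attains the best order available to any black-box rule with a subpolynomial budget. Theorem~\ref{t:pairs} also shows a difference that is invisible at orders one and two. The weight expansion of the continuous-time DLM has a third of the degree of that of LM, and on a finite family of problems this reduces the required number of pairs to about its cube root.

Several questions remain.
\begin{enumerate}
\item \emph{Practical couplings.} Our constructions are asymptotic, and their constants are large. A simple coupling that gives order four with $O(\log(1/\ep))$ pairs would be useful.
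\item \emph{Scalar SDE.} The proof of Theorem~\ref{t:barrier}(a) uses a second coordinate to make $\log W$ linear in $V$. We do not know whether the statement holds for $D=1$.
\item \emph{Joint limits.} The threshold changes from $\log^{3k}(1/\ep)$ to $\log^k(1/\ep)$ between discrete and continuous time, and our discrete-time example for DLM has a drift that depends on $\dt$. The threshold for fixed problems, when $\dt$ and $\ep$ tend to zero together, is open.
\end{enumerate}

\end{document}
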